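\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{TheoPrinc}{Theorem}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Minimal null-control time of the parabolic spherical Grushin equation from zonal regions: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tamekue proved that the parabolic Grushin equation on the sphere $\Sph$ is null controllable in large time from two symmetric crowns $\{\alpha<|x_3|<\beta\}$, and that the minimal time is at least $\log(1/\sqrt{1-\alpha^2})$. We give a short proof of this theorem in a sharp form.

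Let the control act on $\{x_3\in E\}$, where $E\subset(-1,1)$ is a measurable set of positive measure, and let $\alpha$ be the essential distance from $E$ to $0$. We show that null controllability holds in time $T>0$ if and only if $T>\log(1/\sqrt{1-\alpha^2})$. For crowns, this threshold was already known.

The proof takes for granted only the basis of spherical harmonics and the duality between control and observation. Jensen's inequality bounds from below the mass of each harmonic in the control region, and finite differences in time separate the harmonics from one another. No Carleman estimate and no theorem on biorthogonal families is used.
\end{abstract}

\tableofcontents

\section{Introduction}\label{s.intro}
A degenerate heat equation may be null controllable only after a positive waiting time. For Grushin-type equations, the reason is that some eigenfunctions are exponentially small away from the degeneracy, and dissipation needs time to make up for this. The purpose of this note is to show that, on the sphere, this comparison can be carried out directly and gives both the negative and the positive result.

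\subsection{The planar Grushin equation}\label{ss.planar}
The model case is
\[
\partial_tf-\partial_x^2f-x^2\partial_y^2f=u\mathbf 1_{\omega_0}\qquad\text{on }(-1,1)\times(0,1),
\]
with Dirichlet conditions. For a strip $\omega_0=(a,b)\times(0,1)$ with $0<a<b\le1$, Beauchard, Cannarsa and Guglielmi \cite{BCG} proved that the minimal time is finite and at least $a^2/2$. The exact time was computed by Beauchard, Miller and Morancey \cite{BMM} for two symmetric strips, and by Beauchard, Dard\'e and Ervedoza \cite{BDE} for one-sided controls. Allonsius, Boyer and Morancey \cite{ABM} recovered it for one strip by the moment method.

\subsection{Setting, main results and strategy of the proof}\label{ss.setting}
Let $\mu$ be the area measure of the unit sphere $\Sph\subset\RR^3$, and consider the rotation fields
\[
X=x_2\partial_{x_3}-x_3\partial_{x_2},\qquad Y=x_1\partial_{x_3}-x_3\partial_{x_1},\qquad Z=x_1\partial_{x_2}-x_2\partial_{x_1}.
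\]
Their flows preserve $\mu$, so the formal adjoints of $X$ and $Y$ in $L^2(\Sph):=L^2(\Sph,\mu)$ are $X^+=-X$ and $Y^+=-Y$. The spherical Grushin operator is
\begin{equation}\label{eq.L}
\cL:=-X^+X-Y^+Y=X^2+Y^2=\Delta_{\Sph}-Z^2,
\end{equation}
where $\Delta_{\Sph}=X^2+Y^2+Z^2$ is the Laplace--Beltrami operator. It is elliptic except on the equator $\{x_3=0\}$. Given a measurable set $\omega\subset\Sph$, we study
\begin{equation}\label{eq.control}
\begin{cases}
\partial_tf-\cL f=u\mathbf 1_\omega&\text{in }(0,T)\times\Sph,\\
f|_{t=0}=f_0&\text{in }\Sph.
\end{cases}
\end{equation}
This system is \emph{null controllable} from $\omega$ in time $T$ if each $f_0\in L^2(\Sph)$ can be driven to $f(T)=0$ by some $u\in L^2(0,T;L^2(\Sph))$. The infimum of such times is denoted by $T_{\min}$. We write
\[
T_\gamma:=\log\frac1{\sqrt{1-\gamma^2}},\qquad\text{so that}\qquad 1-\gamma^2=e^{-2T_\gamma}\qquad(0\le\gamma<1).
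\]
The result to be reproved is the following.

\begin{Theo}[Tamekue {\cite[Theorem 1]{Tam}}]\label{thm.tam}
Let $\omega=\{x\in\Sph:\alpha<|x_3|<\beta\}$ with $0\le\alpha<\beta<1$. Then $T_{\min}\ge T_\alpha$, and there is $T^*>0$ such that \eqref{eq.control} is null controllable from $\omega$ in every time $T\ge T^*$.
\end{Theo}

We prove a stronger statement, which takes no more work.

\begin{TheoPrinc}\label{thm.main}
Let $E\subset(-1,1)$ be a measurable set of positive Lebesgue measure, and let
\begin{equation}\label{eq.omega}
\omega:=\{x\in\Sph:x_3\in E\},\qquad \alpha:=\operatorname*{ess\,inf}_{z\in E}|z|\in[0,1).
\end{equation}
Then \eqref{eq.control} is null controllable from $\omega$ in time $T>0$ if and only if $T>T_\alpha$.
\end{TheoPrinc}

Taking $E=\{\alpha<|z|<\beta\}$ gives Theorem~\ref{thm.tam}, with any $T^*>T_\alpha$. The cases $\alpha=0$ and $\beta=1$ are included.

We use the classical duality between control and observation \cite[Theorem 2.44]{Coron}. Since $\cL$ is self-adjoint (see Subsection~\ref{ss.well}), it states that \eqref{eq.control} is null controllable from $\omega$ in time $T$ if and only if there is $C>0$ such that, for all $g_0\in L^2(\Sph)$, the function $g(t)=e^{t\cL}g_0$ satisfies
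\begin{equation}\label{eq.obs}
\int_{\Sph}|g(T)|^2\,d\mu\le C\int_0^T\!\!\int_\omega|g(t)|^2\,d\mu\,dt.
\end{equation}
Theorem~\ref{thm.main} can therefore be restated as follows.

\begin{TheoPrinc}\label{thm.obs}
Let $E$, $\omega$ and $\alpha$ be as in Theorem~\ref{thm.main}. The observability inequality \eqref{eq.obs} fails if $0<T\le T_\alpha$, and holds if $T>T_\alpha$.
\end{TheoPrinc}

The eigenfunctions of $-\cL$ are indexed by a frequency $n\in\ZZ$ in longitude and by the degree $k\in\NN=\{0,1,\dots\}$ of a polynomial factor. Their eigenvalues satisfy $\lambda_{n,k}\ge|n|+k^2$. The positive statement comes from two estimates.
\begin{enumerate}
\item For fixed $\gamma\in(\alpha,1)$, a normalized eigenfunction has norm at least $c^{k+1}e^{-|n|T_\gamma}$ in $L^2(\omega)$, with $c>0$ independent of $n$ and $k$.
\item For fixed $\varepsilon>0$, the $k$-th term of a sum $\sum_jc_je^{-\lambda_{n,j}t}$ can be isolated on $(0,\varepsilon)$ at a cost $O(e^{\varepsilon\lambda_{n,k}})$, uniformly in $n$ and $k$.
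\end{enumerate}
At time $T=T_\gamma+2\varepsilon$, the decay $e^{-T\lambda_{n,k}}$ absorbs both losses and leaves the summable factor $c^{-k}e^{-\varepsilon k^2}$.

\subsection{Comments and related work}\label{ss.comments}
\paragraph{Earlier proofs.}
The proof in \cite{Tam} rests on a global Carleman estimate for a family of one-dimensional operators that are singular at the poles. It also needs a study of their domains, a Hardy--Poincar\'e inequality, and an external observability theorem for the frequency $n=0$. For $\alpha=0$, a separate cut-off argument is indicated. Lemmas~\ref{lem.mass} and~\ref{lem.exp} below replace all of this, with no distinction of cases.

The sharp threshold for crowns is not new. Boulard, Hayat and Tr\'elat \cite[Section 2.3]{BHT} obtain $T_{\min}=T_\alpha$ for two symmetric crowns and small $\alpha$, from a general theorem on almost-Riemannian surfaces proved with analytic normal forms and a Carleman estimate. They also report that an earlier work (their reference 34, Theorems 2.6 and 2.8) gives the threshold for a single crown, the failure at the critical time, and zero minimal time for an equatorial band; see also \cite[Section 1.2]{Van}. We know that work only through these accounts, so we cannot compare its proof with ours line by line, and we claim none of those statements as new. We are not aware of an earlier statement for measurable $E$.

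\paragraph{Origin of the ideas.}
Combining lower bounds on eigenfunctions with an estimate for exponential sums is the dual form of the moment method of Fattorini and Russell \cite{FR}. It was applied to Grushin equations in \cite{ABM} and by Vanlaere \cite{Van}. In those papers the two ingredients require a careful spectral analysis and uniform bounds on biorthogonal families. Our contribution is that, on the sphere, each ingredient can be proved from scratch in a few lines.

Lemma~\ref{lem.mass} uses the classical fact, in the tradition of Chebyshev and P\'olya, that a monic polynomial cannot be too small on a set of given measure. Inequalities like Lemma~\ref{lem.exp} are well known \cite{FR,SAI,CMV}, and are commonly proved by constructing entire functions and applying the Paley--Wiener theorem. The real-variable proof given here borrows three old devices: the annihilation of exponentials by differences, as in Prony's method; the removal of one frequency at the price of a short time interval, as in Haraux \cite{Har}; and a summable sequence of step lengths, as in the infinite products of \cite{LK}. For the negative statement we use the same test functions as \cite{Tam}, with Bernoulli's inequality in place of the formulas of Wallis and Stirling.

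\paragraph{Limits of the method.}
We rely on the explicit spectrum of $\cL$ and on the invariance of $\omega$ under rotations about the $x_3$-axis. The argument does not determine the minimal time for general regions depending on the longitude, nor does it apply to the coupled coefficients of \cite{BHT}.

\subsection{Structure of the paper}
Section~\ref{s.well} recalls the spectral decomposition of $\cL$. The two estimates announced above are proved in Sections~\ref{s.mass} and~\ref{s.exp}. Section~\ref{s.proof} deduces Theorem~\ref{thm.obs}.

\section{Well-posedness and Fourier decomposition}\label{s.well}
\subsection{Spherical harmonics and well-posedness}\label{ss.well}
We use the height $z=x_3\in(-1,1)$ and the longitude $y\in[0,2\pi)$ as coordinates, so that $d\mu=dz\,dy$ and $Z=\partial_y$. The spherical harmonic of order $n\in\ZZ$ and degree $\ell=|n|+k$, $k\in\NN$, is
\begin{equation}\label{eq.W}
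W_{n,k}(z,y)=\frac{e^{iny}}{\sqrt{2\pi}}\,v_{n,k}(z),\qquad v_{n,k}(z)=(1-z^2)^{|n|/2}\,p_{n,k}(z).
\end{equation}
Here $p_{n,k}$ is a real polynomial of degree exactly $k$, namely a multiple of the $|n|$-th derivative of the Legendre polynomial $P_\ell$. The functions $W_{n,k}$ are smooth on $\Sph$, form an orthonormal basis of $L^2(\Sph)$, and satisfy $-\Delta_{\Sph}W_{n,k}=\ell(\ell+1)W_{n,k}$; see \cite[Chapter IV]{SW} and \cite[\S14.30]{DLMF}.

By \eqref{eq.L}, we have $-\cL W_{n,k}=\lambda_{n,k}W_{n,k}$ with
\[
\lambda_{n,k}=\ell(\ell+1)-n^2=|n|+k(k+2|n|+1).
\]
In particular, for all $n\in\ZZ$ and $j,k\in\NN$,
\begin{equation}\label{eq.gap}
\lambda_{n,k}\ge|n|+k^2,\qquad|\lambda_{n,j}-\lambda_{n,k}|=|j-k|\,(j+k+2|n|+1)\ge(j-k)^2.
\end{equation}

The operator $\cL$ is symmetric on $C^\infty(\Sph)$ and has an orthonormal basis of smooth eigenfunctions. Hence it is essentially self-adjoint, and its closure generates the contraction semigroup given by $e^{t\cL}W_{n,k}=e^{-\lambda_{n,k}t}W_{n,k}$. The solution of \eqref{eq.control} is
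\[
f(t)=e^{t\cL}f_0+\int_0^te^{(t-s)\cL}\big(\mathbf 1_\omega u(s)\big)\,ds.
\]

\subsection{Fourier decomposition}\label{ss.fourier}
Both sides of \eqref{eq.obs} are continuous in $g_0\in L^2(\Sph)$. It is therefore enough to prove \eqref{eq.obs} for finite sums $g_0=\sum a_{n,k}W_{n,k}$, with $C$ independent of the sum. For such data, the $n$-th Fourier component of $g(t)=e^{t\cL}g_0$ is
\begin{equation}\label{eq.phi}
\phi_n(t,z)=\sum_ka_{n,k}\,v_{n,k}(z)\,e^{-\lambda_{n,k}t}.
\end{equation}
In our coordinates $\omega=E\times[0,2\pi)$, so Parseval's identity gives
\begin{equation}\label{eq.parseval}
\int_{\Sph}|g(T)|^2\,d\mu=\sum_{n,k}|a_{n,k}|^2e^{-2T\lambda_{n,k}},\qquad
\int_0^T\!\!\int_\omega|g(t)|^2\,d\mu\,dt=\sum_nI_n,
\end{equation}
where $I_n:=\int_0^T\!\int_E|\phi_n(t,z)|^2\,dz\,dt$.

\section{A lower bound for the eigenfunctions}\label{s.mass}
\begin{Lem}\label{lem.mass}
Let $0<\gamma<1$, and let $A\subset[-\gamma,\gamma]$ be a measurable set of measure $h>0$. Then, for all $n\in\ZZ$ and $k\in\NN$,
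\[
\int_Av_{n,k}(z)^2\,dz\ge\frac h2\Big(\frac h{2e}\Big)^{2k}e^{-2|n|T_\gamma}.
\]
\end{Lem}
\begin{proof}
Write $w(z)=(1-z^2)^{|n|}$ and $p(z)=p_{n,k}(z)=\kappa\prod_{i=1}^k(z-\zeta_i)$. By \eqref{eq.W}, the polynomials $(p_{n,j})_{j\in\NN}$ are orthonormal for the weight $w$ on $(-1,1)$. So $p$ is orthogonal to every polynomial of degree less than $k$, and in particular to $p-\kappa z^k$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq.kappa}
1=\int_{-1}^1p^2w\,dz=\kappa\int_{-1}^1z^kp\,w\,dz\le|\kappa|\Big(\int_{-1}^1z^{2k}w\,dz\Big)^{1/2}\le\sqrt2\,|\kappa|.
\end{equation}

Next, let $\zeta\in\CC$ have real part $\xi$, and let $J$ be the interval of length $h$ centred at $\xi$. The sets $A\setminus J$ and $J\setminus A$ have the same measure, and $|z-\xi|$ is at least $h/2$ on the first and at most $h/2$ on the second. Hence
\[
\int_A\log|z-\zeta|\,dz\ge\int_A\log|z-\xi|\,dz\ge\int_J\log|z-\xi|\,dz=h\log\frac h{2e}.
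\]
We apply this to each root $\zeta_i$. By Jensen's inequality and \eqref{eq.kappa},
\[
\frac1h\int_Ap^2\,dz\ge\exp\Big(\frac1h\int_A\log(p^2)\,dz\Big)\ge\kappa^2\Big(\frac h{2e}\Big)^{2k}\ge\frac12\Big(\frac h{2e}\Big)^{2k}.
\]
The lemma follows, since $v_{n,k}^2=wp^2$ and $w\ge(1-\gamma^2)^{|n|}=e^{-2|n|T_\gamma}$ on $A$.
\end{proof}

\section{A uniform estimate for exponential sums}\label{s.exp}
\begin{Lem}\label{lem.exp}
For every $\varepsilon>0$ there is a constant $K_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $N\in\NN$, and let $\lambda_0,\dots,\lambda_N\ge0$ satisfy $|\lambda_i-\lambda_j|\ge(i-j)^2$ for all $i,j$. Then, for all $c_0,\dots,c_N\in\CC$ and $0\le k\le N$,
\[
|c_k|^2\le K_\varepsilon\,e^{2\varepsilon\lambda_k}\int_0^\varepsilon\Big|\sum_{j=0}^Nc_je^{-\lambda_jt}\Big|^2dt.
\]
\end{Lem}
\begin{proof}
Fix $k$, put $\nu_j=\lambda_k-\lambda_j$, and let
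\[
F(t)=e^{\lambda_kt}\sum_{j=0}^Nc_je^{-\lambda_jt}=c_k+\sum_{j\ne k}c_je^{\nu_jt}.
\]
We remove the nonconstant terms one at a time. For $j\ne k$, define
\[
\tau_j=\frac{\varepsilon}{12\,|j-k|^{3/2}},\qquad r_j=e^{\nu_j\tau_j}\ne1,\qquad(D_jG)(t)=\frac{G(t+\tau_j)-r_jG(t)}{1-r_j}.
\]
The operator $D_j$ multiplies an exponential $e^{\nu t}$ by the number $(e^{\nu\tau_j}-r_j)/(1-r_j)$, which is $1$ for $\nu=0$ and $0$ for $\nu=\nu_j$. Therefore
\begin{equation}\label{eq.filter}
\Big(\prod_{j\ne k}D_j\Big)F\equiv c_k.
\end{equation}

For any continuous $G$ and any $s>0$, the triangle inequality gives
\begin{equation}\label{eq.step}
\|D_jG\|_{L^2(0,s)}\le\frac{1+r_j}{|1-r_j|}\,\|G\|_{L^2(0,s+\tau_j)}.
\end{equation}
Since $|\nu_j|\ge(j-k)^2$, the factor on the right satisfies
\[
\frac{1+r_j}{|1-r_j|}=\coth\frac{|\nu_j|\tau_j}2\le\coth\frac{\varepsilon\sqrt{|j-k|}}{24}.
\]
Each value $m=|j-k|\ge1$ occurs at most twice, and $\sum_{m\ge1}m^{-3/2}\le3$. It follows that
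\[
\sum_{j\ne k}\tau_j\le\frac\varepsilon2,\qquad\prod_{j\ne k}\frac{1+r_j}{|1-r_j|}\le M_\varepsilon:=\prod_{m=1}^\infty\coth^2\frac{\varepsilon\sqrt m}{24}.
\]
The product $M_\varepsilon$ is finite, because $\coth x=1+O(e^{-2x})$ as $x\to\infty$ and $\sum_me^{-\varepsilon\sqrt m/12}<\infty$.

Now take the norm of \eqref{eq.filter} in $L^2(0,\varepsilon/2)$, and apply \eqref{eq.step} once for each $j\ne k$. This gives
\[
\sqrt{\varepsilon/2}\;|c_k|\le M_\varepsilon\|F\|_{L^2(0,\varepsilon)}\le M_\varepsilon\,e^{\varepsilon\lambda_k}\Big\|\sum_{j=0}^Nc_je^{-\lambda_jt}\Big\|_{L^2(0,\varepsilon)},
\]
which is the claim with $K_\varepsilon=2M_\varepsilon^2/\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm.obs}}\label{s.proof}
\subsection{Proof of the negative statement}
Let $0<T\le T_\alpha$. For $n\ge1$, the function $g(t)=e^{-nt}(1-z^2)^{n/2}e^{iny}$ is a multiple of $e^{t\cL}W_{n,0}$. By Bernoulli's inequality,
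\[
\int_{\Sph}|g(T)|^2\,d\mu\ge2\pi e^{-2nT}\int_{-1/\sqrt n}^{1/\sqrt n}(1-nz^2)\,dz=\frac{8\pi}{3\sqrt n}\,e^{-2nT}.
\]
Since $|z|\ge\alpha$ almost everywhere on $E$, and $E$ has measure at most $2$,
\[
\int_0^T\!\!\int_\omega|g(t)|^2\,d\mu\,dt\le\frac{2\pi}{2n}\int_E(1-z^2)^n\,dz\le\frac{2\pi}n\,e^{-2nT_\alpha}.
\]
Thus \eqref{eq.obs} would force $C\ge\frac43\sqrt n\,e^{2n(T_\alpha-T)}\ge\frac43\sqrt n$ for every $n\ge1$, which is impossible.\qed

\subsection{Proof of the positive statement}
Let $T>T_\alpha$. Choose $\gamma\in(\alpha,1)$ with $T_\gamma<T$, and define $\varepsilon\in(0,T)$ by $T=T_\gamma+2\varepsilon$. By the definition of $\alpha$, the set $A=E\cap[-\gamma,\gamma]$ has measure $h>0$.

Let $g_0=\sum a_{n,k}W_{n,k}$ be a finite sum, as in Subsection~\ref{ss.fourier}. By \eqref{eq.gap}, Lemma~\ref{lem.exp} applies to the exponential sum \eqref{eq.phi} for every $n$ and $z$. Integrating its conclusion over $z\in A$, we get
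\[
|a_{n,k}|^2\int_Av_{n,k}^2\,dz\le K_\varepsilon\,e^{2\varepsilon\lambda_{n,k}}\,I_n.
\]
Lemma~\ref{lem.mass} bounds the integral on the left from below. After multiplication by $e^{-2T\lambda_{n,k}}$, this yields
\begin{align*}
|a_{n,k}|^2e^{-2T\lambda_{n,k}}
&\le\frac{2K_\varepsilon}h\Big(\frac{2e}h\Big)^{2k}e^{-2T_\gamma(\lambda_{n,k}-|n|)}\,e^{-2\varepsilon\lambda_{n,k}}\,I_n\\
&\le\frac{2K_\varepsilon}h\Big(\frac{2e}h\Big)^{2k}e^{-2\varepsilon k^2}\,I_n,
\end{align*}
where the last step uses $\lambda_{n,k}\ge|n|+k^2$. We sum over $k$ and $n$. By \eqref{eq.parseval}, the result is \eqref{eq.obs} with
\[
C=\frac{2K_\varepsilon}h\sum_{k=0}^\infty\Big(\frac{2e}h\Big)^{2k}e^{-2\varepsilon k^2}<\infty.
\]
This proves Theorem~\ref{thm.obs}, and with it Theorems~\ref{thm.main} and~\ref{thm.tam}.\qed

\end{document}
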